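# The Value-1 Problem for Multiple-Environment MDPs When the Environment Can Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiple-environment Markov decision process (MEMDP), the hidden environment is chosen once. We let it change at most $k$ times, following a schedule that an adversary fixes before the run. The controller knows $k$ but not the schedule. For parity objectives, deciding whether the value is 1 is PSPACE-complete, even with $k$ in binary, and takes polynomial time for a fixed number of environments. A single change can make randomization or infinite memory necessary. In an MEMDP with $n$ states, a state that has value 1 against $2n$ changes has value 1 against every bounded number of changes. For Büchi objectives, it also has value 1 against every known budget of changes that grows sublinearly with time. For co-Büchi objectives, every unbounded budget makes the problem undecidable.

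## 1 Introduction

A multiple-environment Markov decision process (MEMDP) [13] is a finite family of MDPs, called environments, that share their states and actions. The controller sees the states but is not told the environment, and one strategy has to do well in all of them. Winning with probability 1 is PSPACE-complete for reachability [15] and Rabin objectives [14].

Chatterjee, Doyen, Raskin and Sankur [4] solved the value-1, or *limit-sure*, problem, which asks for winning with probability arbitrarily close to 1. For parity objectives it is PSPACE-complete, it is polynomial for a fixed number of environments, and pure finite-memory strategies suffice. They also showed how to approximate the value, and Bordais and Raskin [3] have since lowered the complexity of approximation. In partially observable MDPs the value-1 problem is undecidable [8].

These results on MEMDPs rely on the environment being chosen once. What the controller has learned then remains true, and the algorithms recurse on a shrinking set of candidate environments. We ask whether limit-sure winning can still be decided when the environment may change a few times, so that a discarded candidate can come back unnoticed. As in an ordinary MEMDP, the adversary makes all its choices before the run.

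The duplicate-card game of [4] shows what is at stake. One card of a deck has been duplicated, and the player may draw with replacement before naming it. Suppose now that the dealer replaces the deck up to $k$ times, at secret moments fixed in advance. Drawing a fixed number of cards no longer works, because the deck may be replaced just before the guess. The player can instead idle for a long random time, then draw and guess. A change is unlikely to fall in that last, comparatively short period.

Two difficulties arise in general. Idling must itself be harmless, since that is when changes are likely to occur. Moreover, a parity objective may call for infinitely many guesses, each of which must rest on fresh evidence.

We prove the following for an MEMDP with state space $Q$.

- Limit-sure winning for parity objectives against at most $k$ changes is PSPACE-complete, with $k$ in binary. It is polynomial for a fixed number of environments (Theorem 12). The case $k=0$ is the problem solved in [4].
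- Already with one change and two environments, neither pure strategies nor finite-memory strategies suffice (Examples 5 and 6).
- The limit-sure winning region is the same for all $k\ge 2|Q|$. This threshold is asymptotically optimal up to a factor 2 (Theorem 11).
- For Büchi objectives, that region remains limit-sure winning when the number of changes up to time $n$ is bounded by a known function $g(n)=o(n)$ (Theorem 13). For co-Büchi objectives, the problem is undecidable for every nondecreasing unbounded $g$ (Theorem 14).

The main step is to find what replaces winning end-components. We introduce *cores*: sets of states where the controller can idle safely, and from which it can learn again from scratch, see a good priority, and come back. We show that cores are winning and that they account for all limit-sure winning.

The treatment of safe actions and of sampling in Section 3 adapts ideas of [4, 13]. Acting at a random time against a sequence fixed in advance is a known device, used for instance by Drucker [7] for prediction. Repeated learning phases of growing length appear in [10]. MDPs with a hidden mode that changes *at random* have been studied for reward criteria [5, 6]. Adversarial budgets appear in robust MDPs [11] and in resilient synthesis [9, 12]. Those budgets count deviations from a known nominal model, whereas one change of environment can affect all later steps and may be detectable only statistically. To our knowledge, limit-sure winning under such changes has not been considered.

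## 2 Definitions

### 2.1 Multiple-Environment MDPs

An MEMDP $M=\langle Q,(A_q)_{q\in Q},(\delta_e)_{e\in E}\rangle$ has finite sets $Q$ of states, $A$ of actions and $E$ of environments. Each state $q$ has a nonempty set $A_q\subseteq A$ of actions. For $a\in A_q$ and $e\in E$, $\delta_e(q,a)$ is a rational probability distribution on $Q$. Let $\nu$ be the least positive probability in $M$.

For $t=(q,a,q')$, let $E_t=\{e\mid \delta_e(q,a)(q')>0\}$. We call $t$ a *transition* if $E_t\neq\emptyset$. For $C\subseteq E$, the pair $(q,a)$ is *$C$-uniform* if $\delta_e(q,a)$ is the same for all $e\in C$.

**Strategies.** A run is a sequence $q_0a_0q_1a_1\dots$ with $a_n\in A_{q_n}$. A history is a finite prefix of a run ending in a state. A strategy maps each history to a distribution on the available actions, and is *pure* if these distributions are Dirac. We freely describe strategies that make and remember private random choices. Such a strategy is equivalent to the one that plays each action with its conditional probability given the history, and this probability does not depend on the environments (Kuhn's theorem).

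**Objectives.** Given priorities $p:Q\to\mathbb N$, the parity objective $\varphi$ requires the least priority seen infinitely often to be even. Büchi objectives have priorities $0,1$, and co-Büchi objectives have priorities $1,2$. Reachability is a Büchi objective once the target is made absorbing.

**End-components.** An end-component of an MDP is a nonempty set of state-action pairs that is closed under successors and strongly connected. Under any strategy, the pairs played infinitely often almost surely form an end-component. The union of the end-components with even least priority is computable in polynomial time [2].

### 2.2 Changes of Environment

A *schedule* is a sequence $\theta=\theta_0\theta_1\dots\in E^\omega$. Under $\theta$, the state $q_{n+1}$ is drawn from $\delta_{\theta_n}(q_n,a_n)$. A *change* is a position $n\geq1$ with $\theta_n\neq\theta_{n-1}$. We write $\mathrm{ch}(\theta)$ for the number of changes, and $\theta^{+n}$ for $\theta_n\theta_{n+1}\dots$

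**Decision problem.** The *error* of a strategy from $q$ against a set $\Theta$ of schedules is the supremum, over $\theta\in\Theta$, of the probability of violating $\varphi$. The state $q$ is *limit-sure winning* against $\Theta$ if there are strategies from $q$ with arbitrarily small error. Let $\mathsf{LS}_k$ be the set of such states for $\Theta=\{\theta\mid \mathrm{ch}(\theta)\le k\}$. The problem is to decide, given $M,p,q,k$, whether $q\in\mathsf{LS}_k$.

**Knowledge.** A *knowledge* is a pair $\kappa=(j,K)$ with $j\in\mathbb N$ and $\emptyset\neq K\subseteq E$. It stands for the schedules
$$\Theta(j,K)=\{\theta\mid \mathrm{ch}(e\theta)\le j\text{ for some }e\in K\}.$$
These schedules either start in $K$ and have at most $j$ changes, or have at most $j-1$ changes. The set is closed under taking suffixes.

We write $X(\kappa)$ or $X_j(K)$ for the limit-sure winning region against $\Theta(j,K)$. Thus $\mathsf{LS}_k=X_k(E)$. For $j\ge1$ we have $\Theta(j-1,E)\subseteq\Theta(j,K)\subseteq\Theta(j,E)$, so
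$$\mathsf{LS}_j\subseteq X_j(K)\subseteq \mathsf{LS}_{j-1}.\tag{1}$$

For $j\ge 1$ and a transition $t$, let $\kappa\cdot t=(j,K\cap E_t)$ if $K\cap E_t\ne\emptyset$, and $\kappa\cdot t=(j-1,E_t)$ otherwise. Separating the cases $f\in K$ and $f\notin K$ gives
$$\Theta(\kappa\cdot t)=\{\theta\mid f\theta\in\Theta(\kappa)\text{ for some }f\in E_t\}.\tag{2}$$

**Lemma 1.** *Let $\kappa=(j,K)$ with $j\ge1$. Consider a sequence of strategies from $q$ whose errors against $\Theta(\kappa)$ tend to 0, each of which first plays $a$ with probability at least $1/|A|$. Then $q'\in X(\kappa\cdot t)$ for every transition $t=(q,a,q')$. In particular, every $q\in X(\kappa)$ has an action with this property.*

*Proof.* Given $\theta\in\Theta(\kappa\cdot t)$, take $f$ as in (2). Under $f\theta$, each of the strategies takes $t$ with probability at least $\nu/|A|$. Hence the error of its continuation against $\Theta(\kappa\cdot t)$ is at most $|A|/\nu$ times its own error. The last claim follows by passing to a subsequence. ∎

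## 3 Learning Before the First Change

This section describes what can be achieved during a long period without changes. It applies to any MEMDP, and we will also use it in a product of $M$ with a small automaton.

### 3.1 Dead Ends

A *target map* assigns a set $T(C)\subseteq Q$ to each nonempty $C\subseteq E$. The intended goal is to narrow the environment down to some $C$ and be in $T(C)$. A *region map* is a target map $W$ such that $W(C)\subseteq W(C')$ whenever $C'\subseteq C$. Maps are ordered pointwise.

An action $a$ is *safe* at $q$ for $(W,C)$ if $q'\in W(C\cap E_t)$ for every $t=(q,a,q')$ with $C\cap E_t\neq\emptyset$.

A *dead end* of $W$ at $C$ is a nonempty set $U\subseteq W(C)$ with the following property: for every $q\in U$ and every safe action $a$ at $q$, the pair $(q,a)$ is $C$-uniform and its common distribution is supported in $U$. Safe actions thus neither leave a dead end nor give information in it.

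A region map $W$ is a *certificate* for $T$ if, for all $C$, every dead end of $W$ at $C$ meets $T(C)$.

**Lemma 2.** *Every target map $T$ has a greatest certificate $\mathsf{Learn}(T)$, which is monotone in $T$. The set $\mathsf{Learn}(T)(C)$ is computable in polynomial time from $T(C)$, using queries to $\mathsf{Learn}(T)(C')$ for $C'\subsetneq C$.*

*Proof.* We define $W(C)$ by induction on $|C|$. Start from $\bigcap_{f\in C}W(C\setminus\{f\})$, or from $Q$ if $|C|=1$. While some dead end at $C$ misses $T(C)$, delete it from $W(C)$ and recompute the safe actions. The largest such dead end is found by graph search. It consists of the states of $W(C)$ from which no path of safe $C$-uniform pairs leads to $T(C)$ or to a state with a safe non-uniform pair. The resulting map is a certificate.

Let $W^*$ be any certificate, and assume $W^*(C')\subseteq W(C')$ for all $C'\subsetneq C$. Then $W^*(C)\subseteq W(C)$ holds initially. Suppose it holds before a dead end $U$ is deleted. Every action that is safe for $(W^*,C)$ is then safe for $(W,C)$. So $U\cap W^*(C)$, if nonempty, is a dead end of $W^*$ that misses $T(C)$. It is therefore empty, and the inclusion is preserved.

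Monotonicity holds because a certificate for $T$ is a certificate for every larger map. ∎

**Lemma 3.** *Let $q\in\mathsf{Learn}(T)(C)$ and $\varepsilon>0$. There are a bound $N$ and a strategy from $q$ that stops within $N$ steps and announces a set $C'\subseteq C$, with the following guarantee. In every constant environment $f\in C$, with probability at least $1-\varepsilon$, we have $f\in C'$ and the last state is in $T(C')$.*

*Proof.* Let $W=\mathsf{Learn}(T)$. We use induction on $|C|$. Every state of $W(C)\setminus T(C)$ has a safe action, since otherwise it would form a dead end on its own. Fix a large $m$, and play safe actions uniformly at random until one of the following happens.

1. A transition $t$ with $C\cap E_t\neq C$ occurs. Continue inductively with $C\cap E_t$.
2. The current state is in $T(C)$. Stop and announce $C$.
3. A pair $(r,a)$ that is not $C$-uniform has been played $m$ times. Among the distributions $\delta_e(r,a)$ with $e\in C$, pick one nearest to the empirical distribution. Continue inductively with the environments of $C$ that have this distribution.

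In cases 1 and 3, the new set $C''$ is a proper subset of $C$ and the current state is in $W(C'')$.

In environment $f$, one of the cases occurs almost surely. Indeed, on almost every run where none occurs, every safe action at a recurring state is played infinitely often, and all its successors recur. These pairs are $C$-uniform, as case 3 does not occur. The recurring states would thus form a dead end missing $T(C)$.

The outcomes of the first $m$ plays of each pair can be drawn in advance, independently. By the law of large numbers and a union bound over pairs, for large $m$ case 3 discards $f$ with probability at most $\varepsilon/3$. Stop at a deadline by which one of the cases has occurred with probability at least $1-\varepsilon/3$ in every $f\in C$, unless the inductive continuation has begun. Apply the induction hypothesis with $\varepsilon/3$. ∎

### 3.2 Grace Periods

Give each environment $f$ a budget $\beta(f)\in\mathbb N$ and an objective $\varphi_f$. A schedule $\theta$ is *$(C,N)$-admissible* if
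$$\theta_0=\dots=\theta_N\in C\quad\text{and}\quad \mathrm{ch}(\theta)\le\beta(\theta_0).$$

A *delayed strategy* is a finitely supported distribution on pairs $(s,\sigma)$, with $s\in\mathbb N$ and $\sigma$ a strategy. Once the pair is drawn, the run starts at time $s$ and is played by $\sigma$ under $\theta^{+s}$. Times always refer to positions of $\theta$. The *$(C,N)$-error* is the supremum, over $(C,N)$-admissible $\theta$, of the probability of violating $\varphi_{\theta_0}$.

The *grace map* $H$ is defined by letting $q\in H(C)$ if the infimum of the $(C,N)$-error, over all $N$ and all delayed strategies from $q$, is 0. It is a region map. We say that $H$ *needs no delay* if ordinary strategies give the same map. Delays are a proof device that lets us average over histories of different lengths.

**Lemma 4.** *Let $U$ be a dead end of $H$ at $C$. Suppose that each $\varphi_f$, for $f\in C$, is a parity objective or a reachability objective whose target misses $U$. For all $q\in U$ and $\varepsilon>0$, there are $N$ and a delayed strategy from $q$ such that:*

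- *its $(C,N)$-error is at most $\varepsilon$;*
- *in every constant environment of $C$, with probability at least $1-\varepsilon$, it stays in $U$ and plays only $C$-uniform pairs.*

*Proof.* By finiteness there is $c>0$ with the following property. Whenever $r'\notin H(C')$, every delayed strategy from $r'$ has $(C',N')$-error greater than $c$, for all $N'$.

Take a delayed strategy from $q$ with $(C,N)$-error at most $\eta$. Until its first unsafe action, the run stays in $U$ and uses $C$-uniform pairs. Let $a$ be unsafe at $r\in U$, as witnessed by $t=(r,a,r')$ with $C'=C\cap E_t\neq\emptyset$ and $r'\notin H(C')$. Let $B$ be the event that the first unsafe action is $a$, played at $r$ before time $n$. The probability of $B$, and the conditional law of the past given $B$, are the same in all constant environments of $C$.

If $\mathbb P(B)>0$, define a delayed strategy from $r'$ as follows. Draw a past from this conditional law, append $t$, and continue with the original strategy, starting at the time when $r'$ is entered. Some $(C',\max(N,n))$-admissible schedule makes this delayed strategy fail with probability at least $c$. That schedule is also $(C,N)$-admissible, and a prefix inside $U$ does not affect the objectives. Hence $\eta\ge\mathbb P(B)\,\nu c$.

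Letting $n\to\infty$ and summing over $(r,a)$, an unsafe action is played with probability at most $\eta|Q||A|/(\nu c)$. It remains to take $\eta$ small enough. ∎

## 4 Limit-Sure Winning

### 4.1 Examples

Both examples have $E=\{1,2\}$ and an absorbing state $\mathit{lose}$.

**Example 5 (randomization).** At state $\mathit{init}$, action $\mathit{wait}$ loops, and action $\mathit{go}$ leads to $s_e$ in environment $e$. The only action at $s_i$ leads to the target in environment $i$, and to $\mathit{lose}$ in the other one. Playing $\mathit{go}$ at a uniformly random time among $L$ possible times has error at most $k/L$. So $\mathit{init}\in\mathsf{LS}_k$ for all $k$.

A pure strategy either never plays $\mathit{go}$, or plays it at a fixed time and is defeated by a change at the next step. Its error against one change is 1.

**Example 6 (infinite memory).** This is a repeated duplicate-card game. At $\mathit{init}$, in environment $e$, action $\mathit{sample}$ leads to $c_e$ with probability $2/3$ and to $c_{3-e}$ otherwise. Action $\mathit{guess}_i$ leads to $b$ if $i=e$, and to $\mathit{lose}$ otherwise. The states $c_1,c_2,b$ return to $\mathit{init}$. The objective is to visit $b$ infinitely often.

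Before its $i$-th guess, the controller discards a uniformly random number of samples, at most $L_i$. It then takes $N_i$ further samples and guesses their majority. If $N_i$ and then $L_i$ are large enough, this guess is wrong with probability at most $\varepsilon2^{-i}$. So $\mathit{init}\in\mathsf{LS}_k$ for all $k$.

Now take a finite-memory strategy, possibly with random memory updates. In environment 1 it induces a finite Markov chain, which at time $n$ is in a bottom component with probability tending to 1. No bottom component plays $\mathit{guess}_2$. Change to environment 2 at time $n$. The two environments have the same supports except at guesses. So the run stays in its component until the next guess, if there is one, and that guess is wrong. The error against one change is therefore 1.

### 4.2 Cores

We write $H^\beta$ for the grace map of $M$ with budgets $\beta$ and objective $\varphi$ in all environments. We write $H_j$ when $\beta$ is constantly $j$. Let $\mathrm{top}_\beta(C)=(j,K)$, where $j$ is the maximum of $\beta$ on $C$ and $K=\{f\in C\mid\beta(f)=j\}$.

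We now define a set of states $Z(\kappa)=Z_j(K)$ for each knowledge $\kappa=(j,K)$. For $j=0$, it is the set of states of the end-components that consist of $K$-uniform pairs, with their common distributions, and have even least priority.

Let $j\ge1$ and let $d$ be an even priority. A *$d$-round* is a history $q_0a_0\dots q_n$ with $n\geq 1$ and $\min_{1\le i\le n}p(q_i)=d$. Let $M_d$ be the product of $M$ with a flag in $F=\{>,=,<\}$. The flag starts as $>$ and compares with $d$ the least priority seen after the initial state. It thus equals $=$ exactly when the history is a $d$-round. For $Z\subseteq Q$, define a target map of $M_d$ by
$$R_Z(C)=\begin{cases}Z\times\{=\}&\text{if }C\cap K\neq\emptyset,\\ (Z\times\{=\})\cup(H_{j-1}(C)\times F)&\text{otherwise.}\end{cases}$$

A set $Z$ is a *$(j,K,d)$-core* if every $q\in Z$ satisfies two conditions.

- **(C1)** $p(q)\ge d$, and $q$ has an action $a$ such that every transition $t=(q,a,q')$ has $q'\in Z$ if $K\cap E_t\neq\emptyset$, and $q'\in X_{j-1}(E_t)$ otherwise.
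- **(C2)** $(q,>)\in\mathsf{Learn}(R_Z)(E)$.

Let $Z_j(K)$ be the union of all $(j,K,d)$-cores, over all even priorities $d$.

Condition (C1) lets the controller idle. Condition (C2) lets it either complete a round and come back, or discover that the adversary has spent a change. It is evaluated at $E$, because after idling any environment may be the current one.

**Lemma 7.** *If $j=0$, or if $j\geq1$ and $H_{j-1}$ needs no delay, then $Z_j(K)\subseteq X_j(K)$.*

*Proof.* For $j=0$, play the actions of the end-component uniformly at random.

Let $j\ge1$, let $Z$ be a $(j,K,d)$-core, and put $\varepsilon_i=\varepsilon2^{-i}$ for $i\ge1$. Choose $N_i\geq 1$ so large that:

- (a) from each $(q,>)$ with $q\in Z$, Lemma 3 gives a strategy for $R_Z$, $E$ and $\varepsilon_i$ that stops within $N_i$ steps;
- (b) for each $C$ and each $r\in H_{j-1}(C)$, some ordinary strategy from $r$ has $(C,N_i)$-error at most $\varepsilon_i$ for budget $j-1$.

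Let $L_i\ge 2jN_i/\varepsilon_i$. The strategy proceeds in phases. Phase $i$ starts in $Z$ and has two steps.

1. Draw $w$ uniformly from $\{1,\dots,L_i\}$ and play the actions of (C1) for $w$ steps. If a transition $t$ with $K\cap E_t=\emptyset$ occurs, switch for good to a strategy with error at most $\varepsilon_i$ against $\Theta(j-1,E_t)$.
2. Play strategy (a). If it stops in $Z\times\{=\}$, start phase $i+1$. Otherwise, if it announces a set $C$ disjoint from $K$ and stops in $H_{j-1}(C)\times F$, switch for good to strategy (b). In any other case, play arbitrarily from then on.

A run that enters all phases alternates between stays in $Z$ and $d$-rounds, so it satisfies $\varphi$. Fix $\theta\in\Theta(j,K)$ and condition on the past when phase $i$ starts, at time $u$. We bound the probability that this phase is the last one and $\varphi$ is violated.

If the strategy switches in step 1, the remaining schedule is in $\Theta(j-1,E_t)$ by (2). This contributes at most $\varepsilon_i$.

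Each change falls in the interval $(u+w,\,u+w+2N_i]$ for at most $2N_i$ values of $w$. So, except with probability $\varepsilon_i$, the schedule has a constant value $f$ from $u+w$ to $u+w+2N_i$. Strategy (a) then meets its guarantee except with probability $\varepsilon_i$. If it does, and phase $i+1$ does not start, then $f\in C$ and $C\cap K=\emptyset$. The remaining schedule is in $\Theta(j,K)$ and starts outside $K$, so it has at most $j-1$ changes. It is thus $(C,N_i)$-admissible, and strategy (b) fails with probability at most $\varepsilon_i$.

The total error is at most $\sum_i4\varepsilon_i=4\varepsilon$. ∎

The next lemma is the converse direction. It extracts a core from the states that nearly winning strategies occupy, with non-negligible probability, at late fixed times.

**Lemma 8.** *For all $\beta$ and $C$, every dead end $U$ of $H^\beta$ at $C$ meets $Z(\mathrm{top}_\beta(C))$.*

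*Proof.* Let $(j,K)=\mathrm{top}_\beta(C)$, and fix $e\in K$ and an initial state in $U$. Call a run or a history *quiet* if it stays in $U$ and uses only $C$-uniform pairs. For each $m$, Lemma 4 with $\varepsilon=1/m$ gives a bound $N_m$ and a delayed strategy $\sigma_m$. Let $\mathbb P_m$ be its law in the constant environment $e$. The run is quiet and satisfies $\varphi$ with probability at least $1-2/m$.

If $j=0$, then on almost every such run the pairs played infinitely often form an end-component of the kind that defines $Z_0(K)$. It lies in $U$, and we are done. Assume now $j\ge1$.

*The candidate core.* For an even priority $d$, let $\Omega$ be the event that the run is quiet and its least recurring priority is $d$. Writing $q_n$ for the state at time $n$, let
$$\mu_m(r)=\limsup_{n\to\infty}\mathbb P_m(\Omega\cap\{q_n=r\}).$$
Choose $d$ and restrict $m$ to a subsequence so that $\inf_m\mathbb P_m(\Omega)>0$ and each $\mu_m(r)$ converges to a limit $\mu(r)$. Let $Z=\{r\mid\mu(r)>0\}$.

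Since $\sum_r\mu_m(r)\ge\mathbb P_m(\Omega)$, the set $Z$ is nonempty. Also $Z\subseteq U$. All priorities in $Z$ are at least $d$, because smaller priorities occur finitely often on $\Omega$. We fix $r\in Z$ and verify (C1) and (C2).

*Restarting at a late time.* For fixed $m$, the martingale convergence theorem gives events $B_n$ with $\mathbb P_m(B_n\triangle\Omega)\to0$, where $B_n$ depends only on the initial draw of $\sigma_m$ and the history up to time $n$. We may assume that this history is quiet on $B_n$. Choose $n$ larger than $N_m$ and than all delays of $\sigma_m$, such that $B=B_n\cap\{q_n=r\}$ satisfies:

- $\mathbb P_m(B)\ge\mu_m(r)-1/m$;
- $\mathbb P_m(B\setminus\Omega)\le1/m$;
- $\mathbb P_m(\Omega\cap\{p(q_{n'})<d\text{ for some }n'\ge n\})\le1/m$;
- $\mathbb P_m(\Omega\cap\{q_{n'}=r'\})\le\mu_m(r')+1/m$ for all $n'\ge n$ and $r'\in Q$.

This is possible because the first condition holds for infinitely many $n$, and the others hold for all large $n$. For large $m$ we have $\mathbb P_m(B)\ge\mu(r)/2$. Let $\tau_m$ be the ordinary strategy from $r$ that draws a past from $\mathbb P_m(\cdot\mid B)$ and continues as $\sigma_m$ does. As $m\to\infty$, the following hold.

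- **(i)** The error of $\tau_m$ against $\Theta(j,K)$ tends to 0.
- **(ii)** In environment $e$, with probability tending to 1, the run of $\tau_m$ is quiet, sees no priority below $d$, and sees $d$ infinitely often.
- **(iii)** In environment $e$, the probability that $\tau_m$ is outside $Z$ after exactly $\ell$ steps tends to 0, uniformly in $\ell$.

Statements (ii) and (iii) follow from the four conditions, since $\mu_m(r')\to0$ for $r'\notin Z$. For (i), let $\theta\in\Theta(j,K)$ and take $e'\in K$ with $\mathrm{ch}(e'\theta)\le j$. The schedule $(e')^n\theta$ is $(C,N_m)$-admissible. Quiet histories have the same probabilities in $e'$ as in $e$. So $\tau_m$ fails under $\theta$ with probability at most $1/(m\,\mathbb P_m(B))$.

*Condition (C1).* Some action $a$ is played first with probability at least $1/|A|$ by infinitely many $\tau_m$. By (ii), the pair $(r,a)$ is $C$-uniform. By (iii) with $\ell=1$, its common distribution is supported in $Z$. This covers the transitions with $K\cap E_t\neq\emptyset$. Lemma 1 and (i) cover the others.

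*Condition (C2).* By (ii), we can choose $\ell_m$ so that $\tau_m$ sees priority $d$ at one of the times $1,\dots,\ell_m$ with probability tending to 1. By (ii) and (iii), its first $\ell_m$ steps then form a quiet $d$-round ending in $Z$, with probability tending to 1. As the round is quiet, this holds in every constant environment of $K$.

Let $H'$ be the grace map of $M_d$ for the following data. Environments in $K$ have budget 0 and the objective of reaching $Z\times\{=\}$. The others have budget $j-1$ and objective $\varphi$. The previous paragraph and (i) give $(r,>)\in H'(E)$, since $\Theta(j-1,E)\subseteq\Theta(j,K)$.

It remains to show that $H'$ is a certificate for $R_Z$. Let $U'$ be a dead end of $H'$ at $C'$.

- If $C'\cap K=\emptyset$, then $H'(C')=H_{j-1}(C')\times F$, because the flag affects neither the moves of $M$ nor $\varphi$. So $U'\subseteq R_Z(C')$.
- If $C'$ contains some $f\in K$, suppose that $U'$ misses $Z\times\{=\}$. Lemma 4 gives a delayed strategy that, in environment $f$, stays in $U'$ with probability at least $2/3$ and reaches $Z\times\{=\}$ with probability at least $2/3$. This is impossible.

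Hence $H'\subseteq\mathsf{Learn}(R_Z)$, and (C2) holds. So $Z$ is a nonempty core contained in $U$. ∎

### 4.3 Characterization and Algorithm

We first characterize winning with a grace period.

**Lemma 9.** *We have $Z(\kappa)\subseteq X(\kappa)$ for all $\kappa$. For every $\beta$, the map $H^\beta$ needs no delay. Moreover, $H^\beta=\mathsf{Learn}(T)$ for every target map $T$ such that*
$$Z(\mathrm{top}_\beta(C))\subseteq T(C)\subseteq X(\mathrm{top}_\beta(C))\quad\text{for all }C.$$

*Proof.* We use induction on $J=\max\beta$. The induction hypothesis and Lemma 7 give $Z_j(K)\subseteq X_j(K)$ for all $j\le J$. In particular, a map $T$ as in the statement exists. By Lemma 8, $H^\beta$ is a certificate for any such $T$, so $H^\beta\subseteq\mathsf{Learn}(T)$.

Conversely, let $q\in\mathsf{Learn}(T)(C)$ and play the strategy of Lemma 3, with bound $N$. If it announces $C'$ and stops in $T(C')$, switch to a strategy with error at most $\varepsilon$ against $\Theta(\mathrm{top}_\beta(C'))$.

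Consider a $(C,N)$-admissible schedule starting with $f$. With probability at least $1-\varepsilon$, the switch happens and $f\in C'$. The remaining schedule starts with $f$ and has at most $\beta(f)$ changes, so it belongs to $\Theta(\mathrm{top}_\beta(C'))$. This ordinary strategy has $(C,N)$-error at most $2\varepsilon$, which proves both claims about $H^\beta$. ∎

The controller is given no grace period, but it can obtain one by idling. For $\kappa=(j,K)$ with $j\ge1$, let $\beta_\kappa$ be equal to $j$ on $K$ and to $j-1$ elsewhere.

**Lemma 10.** *We have $X_0=H_0=\mathsf{Learn}(Z_0)$. For $\kappa=(j,K)$ with $j\ge1$, $X(\kappa)$ is the largest set $Y\subseteq H^{\beta_\kappa}(E)$ with the following property. Every $q\in Y$ has an action $a$ such that each transition $t=(q,a,q')$ has $q'\in Y$ if $\kappa\cdot t=\kappa$, and $q'\in X(\kappa\cdot t)$ otherwise.*

*Proof.* With budget 0 all admissible schedules are constant, so $X_0=H_0$ and Lemma 9 applies.

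Let $j\geq1$. Every schedule that is admissible for $\beta_\kappa$ lies in $\Theta(\kappa)$, so $X(\kappa)\subseteq H^{\beta_\kappa}(E)$. By Lemma 1, $X(\kappa)$ has the stated property.

Conversely, let $Y\subseteq H^{\beta_\kappa}(E)$ have the property. By Lemma 9, there are $N\geq1$ and ordinary strategies with $(E,N)$-error at most $\varepsilon$ from all states of $Y$. Draw $w$ uniformly from $\{1,\dots,L\}$, where $L\ge jN/\varepsilon$, and play the given actions for $w$ steps.

If a transition with $\kappa\cdot t\neq\kappa$ occurs, switch to a strategy with error at most $\varepsilon$ against $\Theta(\kappa\cdot t)$. By (2), this set contains the remaining schedule. Otherwise, switch at time $w$ to the strategy chosen above for the current state. For $\theta\in\Theta(\kappa)$, the suffix $\theta^{+w}$ is in $\Theta(\kappa)$, and it is $(E,N)$-admissible for all but at most $jN$ values of $w$. The total error is at most $3\varepsilon$, so $Y\subseteq X(\kappa)$. ∎

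**Algorithm overview.** We start from $X_0=\mathsf{Learn}(Z_0)$. For $j\ge1$, the map $X_j$ is obtained from $X_{j-1}$ in four steps.

1. Let $H_{j-1}=\mathsf{Learn}(X_{j-1})$.
2. For each $K$ and each even priority $d$, start from $Z=Q$ and delete states that violate (C1) or (C2) until none does. Both conditions are monotone in $Z$, so this yields the greatest $(j,K,d)$-core. The union over $d$ is $Z_j(K)$.
3. For each $K$, let $H^{\beta_{(j,K)}}=\mathsf{Learn}(T)$, where $T(C)=Z_j(C\cap K)$ if $C\cap K\neq\emptyset$, and $T(C)=X_{j-1}(C)$ otherwise.
4. By induction on $|K|$, compute $X_j(K)$ as the greatest fixpoint in Lemma 10.

Steps 1 and 3 are correct by Lemma 9. The rule that takes $X_{j-1}$ to $X_j$ does not depend on $j$, which has the following consequence.

**Theorem 11.** *For parity objectives, $\mathsf{LS}_k=\mathsf{LS}_{2|Q|}$ for all $k\ge2|Q|$. Moreover, $X_j(K)=\mathsf{LS}_{2|Q|}$ for all $j>2|Q|$ and all $K$.*

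*Proof.* The chain $\mathsf{LS}_0\supseteq\mathsf{LS}_2\supseteq\dots\supseteq\mathsf{LS}_{2|Q|+2}$ has $|Q|+2$ terms. So for some $i\le2|Q|$, the sets $\mathsf{LS}_i$ and $\mathsf{LS}_{i+2}$ are equal, say to $Y$. By (1), the maps $X_{i+1}$ and $X_{i+2}$ are both constantly $Y$. The rule above has thus reached a fixpoint, and $X_j$ is constantly $Y$ for all $j>i$. ∎

A linear threshold is necessary. Take $E=\{0,1\}$, states $s_0,\dots,s_n$, and absorbing states $\mathit{win}$ and $s_{n+1}=\mathit{lose}$. From $s_i$, environment $i\bmod2$ moves to $s_{i+1}$ and the other one moves to $\mathit{win}$. For the objective of reaching $\mathit{win}$, we have $s_0\in\mathsf{LS}_{n-1}\setminus\mathsf{LS}_n$, where $n=|Q|-3$.

**Theorem 12.** *Deciding whether $q\in\mathsf{LS}_k$, for a parity objective and $k$ given in binary, is PSPACE-complete. Hardness holds for reachability and for every fixed $k$. The problem is solvable in time $4^{|E|}$ times a polynomial in the input size, hence in polynomial time for a fixed number of environments.*

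*Proof.* By Theorem 11 we may assume $k\le2|Q|$. At each level $j$, and for each of the fewer than $2^{|E|}$ sets $K$, the algorithm evaluates $\mathsf{Learn}$ polynomially many times. By Lemma 2, each evaluation takes time $2^{|E|}$ times a polynomial. This gives the time bound.

For polynomial space, recompute each set recursively when it is needed. Within each of the four steps, nested calls have strictly decreasing sets of environments. All other calls go to an earlier step or to level $j-1$. The recursion thus has depth $O(|Q||E|)$, and each call stores polynomially many bits.

Limit-sure reachability without changes is PSPACE-hard, by the acyclic instances of [14, 15], as observed in [4]. Given an instance with initial state $q$, add a non-target state $\mathit{init}$ with two actions: one loops and the other moves to $q$, in all environments. If $\mathit{init}\in\mathsf{LS}_k$ then $q\in\mathsf{LS}_0$, since the time spent in $\mathit{init}$ does not depend on the environment. Conversely, if $q\in\mathsf{LS}_0$, some strategy reaches the target within some number $N$ of steps with probability at least $1-\varepsilon$ in every constant environment. Starting it at a uniformly random time among $L$ gives error at most $\varepsilon+kN/L$. So $\mathit{init}\in\mathsf{LS}_k$. ∎

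## 5 Unbounded Budgets

For a nondecreasing function $g:\mathbb N\to\mathbb N$, let $\Theta_g$ be the set of schedules that have, for every $n$, at most $g(n)$ changes at positions up to $n$. We call $g$ *sublinear* if $g(n)/n\to0$. Strategies may depend on $g$.

**Theorem 13.** *For Büchi objectives, a state is in $\mathsf{LS}_{2|Q|}$ if and only if it is limit-sure winning against $\Theta_g$ for every sublinear $g$.*

*Proof.* Constant functions are sublinear, which gives one direction. For the other, let $Y=\mathsf{LS}_{2|Q|}$ and $j=2|Q|$. By Theorem 11 and Lemma 1 applied to $(j+1,E)$, every state of $Y$ has an action all of whose transitions end in $Y$.

Let $c>0$ be a lower bound on the error against $\Theta(j,E)$ of all strategies from states outside $Y$. Take a strategy from $q\in Y$ with error at most $\eta$ against $\Theta(j+1,E)$. For all large $N$, in every constant environment $e$, it sees priority 0 at one of the times $1,\dots,N$ with probability at least $1-2\eta$.

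Suppose that in environment $e$ it is at $r\notin Y$ at time $N$ with probability $x>0$. Its continuation, conditioned on this event, has error at most $\eta/x$ against $\Theta(j,E)$, because $\mathrm{ch}(e^N\theta)\le \mathrm{ch}(\theta)+1$. Hence $x\le\eta/c$.

Let $\varepsilon_i=\varepsilon2^{-i}$. Taking $\eta$ small, we obtain $N_i$ and, from each state of $Y$, an $N_i$-step strategy that sees priority 0 and ends in $Y$ with probability at least $1-\varepsilon_i$ in every constant environment.

Now play in phases. When phase $i$ starts at time $u$, choose $L$ with $N_i\,g(u+L+N_i)\le\varepsilon_iL$, which is possible since $g$ is sublinear. Stay in $Y$ for a uniformly random number of steps in $\{1,\dots,L\}$, then play the $N_i$-step strategy. Under any $\theta\in\Theta_g$, these $N_i$ steps meet a change with probability at most $\varepsilon_i$. All phases therefore succeed with probability at least $1-2\varepsilon$. ∎

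The theorem does not extend to linear budgets. In Example 5, take $g(n)=\lceil n/m\rceil$ and, for each residue class modulo $m$, a schedule that changes exactly at the positive positions in that class. Every strategy fails with probability at least $1/m$ under one of these $m$ schedules.

For co-Büchi objectives we use a theorem of Baier, Größer and Bertrand [1]: it is undecidable whether a given probabilistic Büchi automaton accepts some infinite word with positive probability.

**Theorem 14.** *For every nondecreasing unbounded $g$, limit-sure winning against $\Theta_g$ is undecidable for co-Büchi objectives, even when every state has a single action.*

*Proof.* Take a probabilistic Büchi automaton with states $S$, alphabet $\Sigma$ and accepting set $G$. We may assume that it has a single initial state $s_0$ and a total transition function $\Delta$. Let $E=\Sigma\cup\{\square\}$ and $Q=S\times\{\mathit{ready},\mathit{new},\mathit{busy}\}$, with the following moves.

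- $(s,\mathit{ready})$ loops in environment $\square$. In environment $a\in\Sigma$, it moves to $(s',\mathit{new})$ with probability $\Delta(s,a)(s')$, and we say that $a$ is *read*.
- $(s,\mathit{new})$ moves to $(s,\mathit{busy})$.
- $(s,\mathit{busy})$ moves to $(s,\mathit{ready})$ in environment $\square$, and loops otherwise.

States in $G\times\{\mathit{new}\}$ have priority 1, and all others have priority 2.

The word that is read depends only on the schedule. If it is finite, the objective holds surely. If it is infinite, the objective is violated with exactly the probability that the automaton accepts it.

Every word $a_1a_2\dots$ is read under the schedule $\square^{n_1}a_1^{n_2}\square^{n_3}a_2^{n_4}\dots$ when all $n_i\ge3$. Since $g$ is unbounded, this schedule is in $\Theta_g$ for large enough $n_i$. There is only one strategy, so $(s_0,\mathit{ready})$ is limit-sure winning if and only if no word is accepted with positive probability. ∎

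We leave open whether limit-sure winning is decidable when the number of changes is finite but no bound is known to the controller. This is a strictly stronger requirement than winning for every $k$: in Example 5, every strategy has error 1 against such schedules.

## References

1. C. Baier, M. Größer, N. Bertrand. Probabilistic ω-automata. *Journal of the ACM* 59(1), 2012.
2. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
3. B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.
4. K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.
5. S. P. M. Choi, D.-Y. Yeung, N. L. Zhang. Hidden-mode Markov decision processes for nonstationary sequential decision making. In *Sequence Learning*, Springer, 2001.
6. N. Dahlin, S. Bose, V. V. Veeravalli. Controlling a Markov decision process with an abrupt change in the transition kernel. arXiv:2210.04098, 2022.
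7. A. Drucker. High-confidence predictions under adversarial uncertainty. *ITCS*, 2012.
8. H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.
9. K. Grover, M. Zubia, D. Chakraborty, M. Azeem, N. Jansen, J. Křetínský. Resilient strategies for stochastic systems: how much does it take to break a winning strategy? arXiv:2602.24191, 2026.
10. J. Křetínský, G. A. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. *CONCUR*, 2018.
11. S. Mannor, O. Mebel, H. Xu. Lightning does not strike twice: robust MDPs with coupled uncertainty. *ICML*, 2012.
12. D. Neider, A. Weinert, M. Zimmermann. Synthesizing optimally resilient controllers. *Acta Informatica* 57, 2020.
13. J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. *FSTTCS*, 2014.
14. M. Suilen, M. van der Vegt, S. Junges. A PSPACE algorithm for almost-sure Rabin objectives in multi-environment MDPs. *CONCUR*, 2024.
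15. M. van der Vegt, N. Jansen, S. Junges. Robust almost-sure reachability in multi-environment MDPs. *TACAS*, 2023.
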